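\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Normality of extreme value statistics without regularity]{Multivariate normality of statistics based on extreme observations, without regularity conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Extreme value theory, order statistics, Hill's statistic, domain of attraction, logarithmic density, Hausdorff measure}

\begin{abstract}
Let $X_1,X_2,\dots$ be independent observations from a distribution function $F$ in an extremal domain of attraction. L\^o proved the joint asymptotic normality of a vector of statistics built on the $k$ and the $\ell$ largest observations, under regularity conditions on $F$. These conditions cannot simply be deleted, because Hill's statistic is not always asymptotically normal.

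We show that they are superfluous for almost all ranks and sample sizes. For every $F$ in the domain of attraction and all $0<\beta<\alpha<1$ outside a set of Hausdorff dimension zero, the vector with $k=[n^\alpha]$ and $\ell=[n^\beta]$ is asymptotically normal along a set of $n$ of logarithmic density one. The centering is deterministic, and the covariance involves two local slopes which can be estimated from the data. We find the exact worst-case order of the mean square error of the normal approximation, and a sharp integral test for the size of the exceptional set. Logarithmic density cannot be replaced by natural density.
\end{abstract}

\maketitle

\section{Introduction}

L\^o \cite{lo} obtained the joint limit law of a family of statistics designed in \cite{lo0} to recognize the extremal domain of a distribution function $F$. The family contains versions of Hill's statistic \cite{hill} and of the second moment used by Dekkers, Einmahl and de Haan \cite{deh}. His theorem requires regularity conditions on $F$, and so does its extension to higher moments \cite{lo2}.

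With a \emph{random} centering, the domain of attraction condition suffices for normality: see Cs\"org\H{o} and Mason \cite{cm}, Segers \cite{segers} and L\^o \cite{lo,lo2}. With a deterministic centering, the results known to us assume more. They use either a condition tying $k$ to $F$ (Haeusler and Teugels \cite{ht}, Cs\"org\H{o} and Viharos \cite{cv95}, Segers \cite{segers}, Kevei, Oluoch and Viharos \cite{kov}), or a von Mises or second order condition (de Haan and Resnick \cite{dr}, Drees \cite{drees}). The closest work is that of Cs\"org\H{o} and Viharos. They showed that Hill's statistic is not asymptotically normal over the whole Fr\'echet domain \cite{cv95}, and they recovered universal normality by changing the estimator \cite{cv97}. Here we keep the statistics, assume nothing beyond the domain of attraction, and determine how often normality can fail.

Let $\Gamma$ be the union of the Gumbel, Fr\'echet and Weibull domains $D(\Lambda)$, $D(\phi_\gamma)$, $D(\psi_\gamma)$, $\gamma>0$. Throughout, $F\in\Gamma$ and $F(1)=0$. The variables $Y_i=\log X_i$ have distribution function $G$, upper endpoint $y_0$ and order statistics $Y_{1,n}\le\dots\le Y_{n,n}$. Put
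\[
V(t)=G^{-1}(1-e^{-t})\quad(t>0),\qquad V(t)=0\quad(t\le0).
\]
Let $\kappa=1/\gamma$ if $F\in D(\psi_\gamma)$ and $\kappa=0$ otherwise. Let $h(x)=(1-e^{-\kappa x})/\kappa$, read as $x$ if $\kappa=0$. We only use the following classical facts \cite[Sections 1.1, 1.2, 3.5 and Appendix B]{hf}.

\begin{thmA}
There is a continuous function $a:[0,\infty)\to(0,\infty)$ such that, as $t\to\infty$ and locally uniformly in $x\in\R$,
\[
\{V(t+x)-V(t)\}/a(t)\to h(x),\qquad a(t+x)/a(t)\to e^{-\kappa x}.
\]
If $\kappa>0$, then $y_0-V(t)\sim a(t)/\kappa$. For each $\eta>0$ there is $C_\eta$ with
\begin{equation}\label{potter}
a(t+x)+V(t+x)-V(t)\le C_\eta e^{\eta x}a(t),\qquad t,x\ge0.
\end{equation}
\end{thmA}

For $1\le\ell<k<n$ and $p\ge1$ define
\[
M_p(k,\ell)=\frac1{p!\,k}\sum_{i=1}^k\bigl(Y_{n-i+1,n}\wedge Y_{n-\ell,n}-Y_{n-k,n}\bigr)^p .
\]
For $p=1,2$ these are the statistics $T_n(2,k,\ell)$ and $A_n(1,k,\ell)$ of \cite{lo}, in the integral form \cite[(4.5)]{lo2}. Write $M_p=M_p(k,\ell)$, $M_p'=M_p(\ell,1)$ and $\tilde r_n=Y_{n-\ell,n}-Y_{n-k,n}$. Up to deterministic factors, L\^o's characterizing vectors consist of eight of the nine coordinates of
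\[
\mathbb T_n=\Bigl(\frac{M_1}{\sqrt{M_2}},\ M_2,\ M_1,\ \frac{\tilde r_n}{M_1},\ M_1',\ \frac{\tilde r_n}{M_1'},\ \frac{\tilde r_n^{\,2}}{M_2'},\ \tilde r_n,\ \frac{y_0-Y_{n-\ell,n}}{y_0-Y_{n-k,n}}\Bigr).
\]
The last coordinate is present only when $\kappa>0$. His main theorem may be summarized as follows.

\begin{thmB}[{\cite[Section 7]{lo}}]
Let $\kappa\ne1/2$, $\ell\to\infty$, $k/n\to0$, and let $\ell$ be of smaller order than $k^{1/2}$ (than $k^{1/2-\eta}$ for some $\eta>0$ if $\kappa>0$). Suppose that the factor $1+f(u)$ in the Karamata or de Haan representation of the quantile function satisfies $uf'(u)\to0$, or one of two related conditions. Then the characterizing vector, deterministically centered and normed, is asymptotically normal.
\end{thmB}

The characterization in \cite{lo0} uses $k=[n^\alpha]$ and $\ell=[n^\beta]$ with $1/2<\beta<\alpha<1$, a range which Theorem B does not reach. A set $A$ of integers has \emph{logarithmic density one} if $\sum_{n\le x,\,n\notin A}1/n=o(\log x)$. For every $F\in\Gamma$, including $\kappa=1/2$, we prove the following.

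\begin{enumerate}
\item There is a set $\mathcal E_F\subset(0,1)$ of Hausdorff dimension zero with this property. If $0<\beta<\alpha<1$ lie outside $\mathcal E_F$, then $\mathbb T_n$ with $k=[n^\alpha]$, $\ell=[n^\beta]$ is asymptotically normal along a set of logarithmic density one. Along the same set, the studentized moments converge to a standard normal vector (Theorem \ref{main}).
\item The error $\Delta_n$ of the normal approximation of the moments and thresholds satisfies $\sum_{n\le x}\Delta_n^2/n=O(\log\log x)$ on average over $(\alpha,\beta)$. The trivial bound is $O(\log x)$ (Theorem \ref{power}). Corollary \ref{random} is a version for arbitrary ranks.
\end{enumerate}
Theorem \ref{sharp} shows that the order $\log\log x$ and our bound on $\mathcal E_F$ are optimal, and that (1) is false for natural density.

The reason behind these results is that normality depends on $V$ being nearly affine in a window of width $k^{-1/2}$ about $\log(n/k)$, and a monotone function is nearly affine at most places and scales. This principle comes from harmonic analysis; see Jones \cite{jones}, Fefferman, Kenig and Pipher \cite{fkp}, Buckley \cite{buckley} and Orponen \cite{orponen}. Lemma \ref{dyadic} is a variant of their square function estimates. Conditioning on the threshold is standard \cite{segers,kov}, and so is the use of a rescaled quantile function to describe limit laws \cite{chm}.

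Section \ref{s2} describes the Gaussian laws. Section \ref{s3} studies $V$, and Section \ref{s4} gives the normal approximation. They are combined in Section \ref{s5}, whose results are shown to be optimal in Section \ref{s6}. Section \ref{s7} treats $\mathbb T_n$.

\section{Description of the approximating laws}\label{s2}

Fix an integer $P\ge2$. Constants $C$, including those in $O(\cdot)$, depend only on $F$, $a$ and $P$ unless we say otherwise. We take $Y_i=V(E_i)$, where $E,E_1,E_2,\dots$ are independent standard exponential variables. Put $t_k=\log(n/k)$ and $\tau_k=E_{n-k,n}$, so that $Y_{n-k,n}=V(\tau_k)$.

For $t\ge0$ and $0<\delta\le1$ define the local profile, slope and roughness of $V$ by
\begin{gather*}
g(z)=\frac{V(t+\delta z)-V(t)}{\delta\,a(t)},\qquad
\theta(t,\delta)=\frac{g(1)-g(-1)}2,\\
\omega(t,\delta)=\sup_{z\in\R}\,e^{-|z|}\min\Bigl\{1,\frac{|g(z)-\theta z|}{1+\theta}\Bigr\}.
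\end{gather*}
At $(t,\delta)=(t_k,k^{-1/2})$ we denote them by $g_k$, $\theta_n(k)$ and $\omega_n(k)$.

\begin{remark}\label{regular}
The regularity conditions of Theorem B serve in \cite{lo} to ensure that $g_k(z)\to z$ and $g_\ell(z)\to z$. By monotonicity this convergence is locally uniform, so both slopes tend to $1$ and both roughnesses tend to $0$.
\end{remark}

For $0<s<t$ let
\[
m_p(s,t)=\frac1{p!}\E\bigl\{V((s+E)\wedge t)-V(s)\bigr\}^p=\frac{e^s}{p!}\E\bigl(Y_1\wedge V(t)-V(s)\bigr)_+^p .
\]
The numbers $m_1(t_k,t_\ell)$ and $m_2(t_k,t_\ell)$ are the centerings $\mu_n(k,\ell)$ and $\tau(k,\ell)$ of \cite{lo}. Our basic vector is $\mathbf S_n(k,\ell)=(S_0,\dots,S_P)$, where
\[
S_0=\sqrt k\,\frac{Y_{n-k,n}-V(t_k)}{a(t_k)},\qquad
S_p=\sqrt k\,\frac{M_p(k,\ell)-m_p(t_k,t_\ell)}{a(t_k)^p}.
\]
Put $u_0=1$ and $u_p=m_p(t_k,t_\ell)/a(t_k)^p$. Let $(W_1,\dots,W_P)$ be centered Gaussian with
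\[
\E W_pW_q=\binom{p+q}pu_{p+q}-u_pu_q,
\]
and let $Z$ be an independent standard normal variable. With $\theta=\theta_n(k)$, set
\[
\mathbf N_n(k,\ell)=\Bigl(\theta Z,\ \bigl(W_p+(u_p-\theta u_{p-1})Z\bigr)_{1\le p\le P}\Bigr).
\]
By Theorem A and dominated convergence,
\begin{equation}\label{mu}
u_p\to\mu_p:=\frac{\E h(E)^p}{p!}=\prod_{i=1}^p\frac1{1+i\kappa}\qquad\text{as }\frac\ell k+\frac kn\to0 .
\end{equation}
Thus the covariance matrix of $(W_p)$ tends to that of $(h(E)^p/p!)_{p\le P}$. The latter is positive definite, because $h(E)$ has a continuous law.

For $2\le\ell<k<n$ we measure the error by
\[
\Delta_n(k,\ell)=\sup_f\bigl|\E f(\mathbf S_n(k,\ell),\mathbf S_n(\ell,1))-\E f(\mathbf N_n(k,\ell),\mathbf N_n(\ell,1))\bigr|,
\]
the two Gaussian vectors being independent. The supremum is over Borel functions $f:\R^{2P+2}\to[0,1]$ for which all sets $\{f>y\}$ are convex, and which are $1$-Lipschitz in each of the two coordinates of index $0$.

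This class contains the indicators of all convex Borel sets in the $2P$ moment coordinates. It also contains $(\eta-\operatorname{dist}(\cdot,O))_+$ for every orthant $O$ and $0<\eta\le1$. Hence, if $\Delta_n\to0$ and the Gaussian pair converges in law, the pair of statistics has the same limit.

\section{Local behaviour of the quantile function}\label{s3}

\subsection{Statement of the result}
For integers $j,m\ge0$ consider the cell $Q_{j,m}=[j,j+1)\times(2^{-m-1},2^{-m}]$. A finitely supported measure $\pi$ on $Q_{j,m}$ is \emph{admissible} if $\pi\{(t,\delta):t\in I\}\le|I|$ for every interval $I$ of length $|I|\ge2^{-m}$.

\begin{theorem}\label{cells}
Let $F\in\Gamma$. There are numbers $b_{j,m}\ge0$ with $\sup_j\sum_mb_{j,m}<\infty$ such that every admissible measure on $Q_{j,m}$ satisfies
\[
\int\omega^2\,d\pi\le b_{j,m},\qquad\int(1+\theta)\,d\pi\le C .
\]
\end{theorem}

\subsection{Proofs}
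Let $H$ satisfy $H(y)-H(x)\ge y-x$ for $x<y$; it may have jumps. For $I=[x,y]$ put
\[
v_I=\frac{H(y)-H(x)}{y-x},\qquad D(I)=\sup_{s\in I}\Bigl|\frac{H(s)-H(x)}{H(y)-H(x)}-\frac{s-x}{y-x}\Bigr|\le1 .
\]

\begin{lemma}\label{dyadic}
For a compact interval $J$ we have $\sum_ID(I)^2|I|\le24|J|\log v_J$. The sum runs over $J$ and all closed intervals obtained from it by repeated bisection.
\end{lemma}

\begin{proof}
The two halves $I'$ of $I$ have slopes $(1\pm2d_I)v_I$, with $0\le d_I<1/2$. Therefore
\[
|I|\log v_I-\sum_{I'}|I'|\log v_{I'}=-\tfrac12|I|\log(1-4d_I^2)\ge2d_I^2|I| .
\]
All slopes are at least $1$, so telescoping gives $\sum_Id_I^2|I|\le\frac12|J|\log v_J$.

Comparing the chord of $H$ over $I$ with the chords over its halves, we get
\[
D(I)\le d_I+(\tfrac12+d_I)\max_{I'}D(I')\le2d_I+\tfrac12\max_{I'}D(I').
\]
Since $(x+y)^2\le3x^2+\frac32y^2$, it follows that
\[
D(I)^2|I|\le12d_I^2|I|+\tfrac34\sum_{I'}D(I')^2|I'| .
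\]
Let $A_i$ and $e_i$ be the sums of $D(I)^2|I|$ and of $d_I^2|I|$ over generation $i$. Then $A_i\le12e_i+\frac34A_{i+1}$ and $A_i\le|J|$. Hence $A_i\le12\sum_{r\ge0}(3/4)^re_{i+r}$, and $\sum A_i\le48\sum e_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cells}]
Fix $j$ and let $H(s)=s+V(s)/a(j)$. We use the familiar device of two grids shifted by one third: bisect both $J=[j-4,j+4]$ and $J+8/3$. By Theorem A, the slopes of $H$ on these two intervals are bounded uniformly in $j$. Let $A_{j,i}$ be the sum of $D(I)^2|I|$ over generation $i$ of both grids. Lemma \ref{dyadic} gives $\sum_iA_{j,i}\le C$.

Intervals of generation $i$ have length $8\cdot2^{-i}$, and division points of different grids are at least one third of this length apart. So for $t\in[j,j+1)$ the window $[t-2^{-i},t+2^{-i}]$ is contained in an interval $I_i(t)$ of generation $i$ of one of the grids.

Let $(t,\delta)\in Q_{j,m}$ and $\lambda=a(j)/a(t)\le C$. Put
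\[
\hat g(z)=\frac{H(t+\delta z)-H(t)}\delta=z+\frac{g(z)}\lambda,\qquad\hat\theta=\frac{\hat g(1)-\hat g(-1)}2=1+\frac\theta\lambda .
\]
Let $0\le r\le m$, $I=I_{m-r}(t)$ and $|z|\le2^r$. As $|I|/\delta\le2^{r+4}$, both $|\hat g(z)-v_Iz|$ and $|\hat\theta-v_I|$ are at most $2^{r+5}D(I)v_I$. Thus $|\hat g(z)-\hat\theta z|\le2^{2r+6}D(I)v_I$. If $2^{r+5}D(I)\le1/2$, then $v_I\le2\hat\theta$, and so
\[
\min\Bigl\{1,\frac{|g(z)-\theta z|}{\lambda+\theta}\Bigr\}=\min\Bigl\{1,\frac{|\hat g(z)-\hat\theta z|}{\hat\theta}\Bigr\}\le2^{2r+7}D(I).
\]
In the opposite case this bound is trivial. Use it with the least possible $r$ when $|z|\le2^m$, and use only the weight $e^{-|z|}$ when $|z|>2^m$. This gives
\[
\omega(t,\delta)^2\le C2^{-m}+C\sum_{r=0}^m2^{-r}D(I_{m-r}(t))^2 .
\]
For admissible $\pi$ and $i\le m$ we have $\int D(I_i(t))^2d\pi\le A_{j,i}$. The first assertion follows with $b_{j,m}=C2^{-m}+C\sum_{r\le m}2^{-r}A_{j,m-r}$.

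Finally, $\theta(t,\delta)\le C2^m\{V(t+2^{-m})-V(t-2^{-m})\}/a(j)$. Cut $[j,j+1)$ into $2^m$ equal intervals, each of $\pi$-mass at most $2^{-m}$. Summing over them gives
\[
\int(1+\theta)\,d\pi\le1+C\{V(j+2)-V(j-1)\}/a(j)\le C .\qedhere
\]
\end{proof}

\section{Normal approximation for the moments and the thresholds}\label{s4}

\subsection{Statement of the result}

\begin{theorem}\label{BE}
Let $F\in\Gamma$, $2\le\ell<k<n$ and $\eps=1/\ell+\ell/k+k/n$. Then
\[
\Delta_n(k,\ell)\le C\bigl\{\omega_n(k)+\omega_n(\ell)+(1+\theta_n(k)+\theta_n(\ell))\,\eps^{1/16}\bigr\}.
\]
\end{theorem}

The exponent $1/16$ is not optimized. What matters later is that the bound is linear in $\omega$ and $\theta$.

\subsection{Proofs}
Since $\Delta_n\le1$, we may suppose that $\eps$ is small. Put $B=\eps^{-1/16}$ and $R=\log B$.

\begin{lemma}\label{thresholds}
Let $Z_n=\sqrt k(\tau_k-t_k)$ and $Z_n'=\sqrt\ell(\tau_\ell-t_\ell)$. The law of $(Z_n,Z_n')$ is within $C/B$ of $N(0,I_2)$ in total variation. Moreover, $\PP(|\tau_1-t_1|>R)\le C/B$.
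\end{lemma}

\begin{proof}
Up to a constant, the log-density of $Z_n$ is the concave function
\[
L(z)=-(k+1)z/\sqrt k+(n-k-1)\log\bigl(1-\tfrac kne^{-z/\sqrt k}\bigr).
\]
Differentiation gives $L'(0)=O(k^{-1/2})$ and $L''(z)=-1+O(R\sqrt\eps)$ for $|z|\le R$. So $L(z)-L(0)=-z^2/2+O(R^3\sqrt\eps)$ on $[-R,R]$. By concavity, the integral of $e^{L-L(0)}$ outside this interval is $O(e^{-R^2/2})$. Hence $Z_n$ is within $C/B$ of $N(0,1)$.

The difference $\tau_\ell-\tau_k$ is independent of $\tau_k$ and distributed as $E_{k-\ell,k}$. The same bound therefore applies to $Z_n''=\sqrt\ell\{\tau_\ell-\tau_k-\log(k/\ell)\}$. Since $Z_n'=Z_n''+\sqrt{\ell/k}\,Z_n$, the first assertion follows.

The numbers of $E_i$ above $t_1+R$ and above $t_1-R$ are binomial with means $1/B$ and $B$. The inequalities of Markov and Chebyshev give the second assertion.
\end{proof}

In the next lemma $\eps$ is any sufficiently small number, and $\ell=1$ is allowed.

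\begin{lemma}\label{conditional}
Let $\ell/k\le\eps$ and $k/n\le\eps$. Let $s=t_k+z/\sqrt k$ and $t=t_\ell+z'/\sqrt\ell$, where $|z|,|z'|\le R$ and $|g_k(z)|\le B^2$. If $\ell>1$, suppose also that $|g_\ell(z')|\le B^2$. Then, for every convex Borel set $A\subset\R^P$,
\[
\bigl|\PP\{(S_p)_{p=1}^P\in A\mid\tau_k=s,\tau_\ell=t\}-\PP\{(W_p+u_pz-u_{p-1}g_k(z))_{p=1}^P\in A\}\bigr|\le\frac CB .
\]
\end{lemma}

\begin{proof}
Write $a=a(t_k)$ and $r=k/\ell$, so that $k\ge r\ge B^{16}$. Let $1\le p\le2P$. By \eqref{potter} there is $K\ge1$ with $K^{2P}\le Cr^{1/8}$ and
\[
a(t_\ell)+V(t_\ell+R)-V(t_k-1)\le Ka .
\]
Whether or not $\ell=1$, we then have $|V(t)-V(t_\ell)|\le B^2Ka/\sqrt\ell$.

Let $\xi$ have the law of $V(E)-V(s)$ given $s<E<t$. Then $0\le\xi\le d:=V(t)-V(s)\le Ka$. Conditionally on the two thresholds, and jointly in $p$,
\begin{equation}\label{iid}
p!\,M_p\overset d=\frac1k\sum_{i=1}^{k-\ell-1}\xi_i^p+\frac{\ell+1}k\,d^p,
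\end{equation}
where the $\xi_i$ are independent copies of $\xi$. Let $\bar M_p$ be the conditional mean of $M_p$. We first show that
\begin{equation}
|\bar M_p-m_p(s,t_\ell)|\le Ca^p/(B\sqrt k).\tag{S1}
\end{equation}
With $q=e^{s-t}$ we have $p!\,m_p(s,t)=(1-q)\E\xi^p+qd^p$. The same formula gives $p!\,\bar M_p$ when $q$ is replaced by $(\ell+1)/k$. Since $|\log(qr)|\le2R/\sqrt\ell$, these two weights differ by at most $2B^2\sqrt\ell/k$. Moreover,
\[
|m_p(s,t)-m_p(s,t_\ell)|\le e^{s-t\wedge t_\ell}(Ka)^{p-1}|V(t)-V(t_\ell)|\le B^4(Ka)^p\sqrt\ell/k .
\]
The left side of (S1) is thus at most $CB^4r^{-3/8}a^p/\sqrt k$, and $r^{-3/8}\le B^{-6}$. This proves (S1).

Next we show that
\begin{equation}
m_p(s,t_\ell)/a^p=u_p+\{u_pz-u_{p-1}g_k(z)\}/\sqrt k+O(B^4/k).\tag{S2}
\end{equation}
Put $\Phi_0(x)=e^{t_k}\PP(Y_1\wedge V(t_\ell)>x)$ and $\Phi_p(x)=\int_x^\infty\Phi_{p-1}(y)\,dy$. Then
\[
\Phi_p(V(t_k))=u_pa^p,\qquad m_p(s,t_\ell)=e^{z/\sqrt k}\,\Phi_p(V(s)).
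\]
For $x$ strictly between $V(t_k)$ and $V(s)$, the probability in $\Phi_0(x)$ lies between $e^{-t_k}$ and $e^{-s}$. So $\Phi_0=1+O(R/\sqrt k)$ on this interval, whose length is at most $B^2a/\sqrt k$. By induction, $\Phi_p=a^p\{u_p+O(B^2/\sqrt k)\}$ there. One more integration gives
\[
\Phi_p(V(s))=a^p\{u_p-u_{p-1}g_k(z)/\sqrt k+O(B^4/k)\},
\]
and multiplication by $e^{z/\sqrt k}$ proves (S2).

By (S1) and (S2), the conditional mean of $S_p$ is $u_pz-u_{p-1}g_k(z)+O(1/B)$. Together with \eqref{iid}, they also give $\E\xi^p/(p!\,a^p)=u_p+O(1/B)$ for $p\le2P$. So the conditional covariance matrix of $(S_p)_{p=1}^P$ differs by $O(1/B)$ from that of $(W_p)$. The eigenvalues of the latter are bounded away from $0$ and $\infty$, by \eqref{mu}. Finally, $\E(\xi/a)^{3P}\le C$ by \eqref{potter}, since $\xi$ is stochastically smaller than $V(s+E)-V(s)$.

We now apply the multivariate Berry--Esseen theorem \cite{bentkus} to \eqref{iid}. It states that, for a normalized sum of $N$ independent copies of a centered vector $X\in\R^P$ with identity covariance, the error of the normal approximation on convex sets is at most $C_P\E|X|^3/\sqrt N$. Here this is $O(k^{-1/2})$. Changing the Gaussian mean and covariance by $O(1/B)$ costs $O(1/B)$ in total variation.
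\end{proof}

\begin{lemma}\label{straight}
Let $g,\theta,\omega$ correspond to the same $(t,\delta)$, and put $\Psi(z)=(g(z)+z)/(1+\theta)$. For a standard normal $Z$,
\[
\E\min\{1,|\Psi(Z)-Z|\}\le C\omega,\qquad\sup_x|\PP(\Psi(Z)\le x)-\PP(Z\le x)|\le C\omega .
\]
\end{lemma}

\begin{proof}
By definition, $\min\{1,|\Psi(z)-z|\}\le\omega e^{|z|}$. This gives the first bound. For the second we may take $0<\omega<e^{-4}$. Let $|x|\le x_0:=\log(1/\omega)-2$ and $\eta=\omega e^{|x|+1}<1/2$. Then $\Psi(x-2\eta)<x<\Psi(x+2\eta)$. As $\Psi$ is increasing, the difference at $x$ is at most $\PP(|Z-x|\le2\eta)\le C\omega$. The case $|x|>x_0$ follows by monotonicity, because $\PP(|Z|>x_0)\le C\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{BE}]
We may suppose that $1+\theta_n(k)+\theta_n(\ell)\le B$. Put $\eta=1/B+\omega_n(k)+\omega_n(\ell)$. At either level, the inequalities $|z|\le R$ and $|\Psi(z)-z|<1$ imply $|g(z)|\le(1+\theta)(R+1)\le B^2$. By Lemmas \ref{thresholds} and \ref{straight}, the hypotheses of Lemma \ref{conditional} therefore hold for both pairs $(k,\ell)$ and $(\ell,1)$, outside an event of probability at most $C\eta$.

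Given $(\tau_k,\tau_\ell,\tau_1)$, the vectors $\mathbf S_n(k,\ell)$ and $\mathbf S_n(\ell,1)$ are independent. Their conditional laws depend only on $(\tau_k,\tau_\ell)$ and $(\tau_\ell,\tau_1)$ respectively, and their coordinates of index $0$ equal $g_k(Z_n)$ and $g_\ell(Z_n')$. Every section of a test function $f$ is an average of indicators of convex sets. So we may apply Lemma \ref{conditional} to each vector in turn, and then Lemma \ref{thresholds}. At a cost $C\eta$, this replaces the two vectors by independent vectors of the form $\mathbf W+Z\mathbf u+g(Z)\mathbf v$, where
\[
\mathbf W=(0,W_1,\dots,W_P),\quad\mathbf u=(0,u_1,\dots,u_P),\quad\mathbf v=(1,-u_0,\dots,-u_{P-1}).
\]
Since $g(z)=(1+\theta)\Psi(z)-z$, we have
\[
\mathbf W+Z\mathbf u+g(Z)\mathbf v=\mathbf W+\Psi(Z)(\mathbf u+\theta\mathbf v)+(\Psi(Z)-Z)(\mathbf v-\mathbf u).
\]
The function $y\mapsto\E f(\mathbf W+y,\cdot)$ is bounded and $C$-Lipschitz. Indeed $f$ is Lipschitz in the coordinate of index $0$, and $(W_p)$ is uniformly nondegenerate. By Lemma \ref{straight}, dropping the last term costs at most $C\omega$.

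Given $\mathbf W$ and the other vector, the function $z\mapsto f(\mathbf W+z(\mathbf u+\theta\mathbf v),\cdot)$ is an average of indicators of intervals. By Lemma \ref{straight} again, replacing $\Psi(Z)$ by $Z$ costs at most $C\omega$, whatever the size of $\theta$. What remains is $\mathbf W+Z(\mathbf u+\theta\mathbf v)=\mathbf N_n$. Doing this for both vectors proves the theorem.
\end{proof}

\section{Limit laws for almost all ranks and sample sizes}\label{s5}

\subsection{Statements of the results}
A \emph{gauge} is a positive, continuous, nondecreasing function $\chi$ on $(0,1]$ with $\chi(0+)=0$. Let $\mathcal H^\chi$ be the associated Hausdorff measure. For $0<\beta<\alpha<1$ put
\[
\mathcal D(\alpha,\beta;x)=\sum_{n\le x}\frac{\Delta_n([n^\alpha],[n^\beta])^2}n,\qquad
\Omega_\alpha(x)=\sum_{n\le x}\frac{\omega_n([n^\alpha])^2}n,
\]
where $\Delta_n=1$ for the finitely many $n$ at which it is undefined. The exceptional set is
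\[
\mathcal E_F=\{\alpha\in(0,1):\ \Omega_\alpha(x)/\log x\not\to0\}.
\]

\begin{theorem}\label{power}
Let $F\in\Gamma$.
\begin{itemize}
\item[(a)] For each compact set $\mathcal K\subset\{0<\beta<\alpha<1\}$,
\[
\iint_{\mathcal K}\mathcal D(\alpha,\beta;x)\,d\alpha\,d\beta=O(\log\log x).
\]
For almost every $(\alpha,\beta)$, we have $\mathcal D(\alpha,\beta;x)=o((\log\log x)^{1+\eta})$ for all $\eta>0$.
\item[(b)] If $\alpha,\beta\notin\mathcal E_F$, then $\mathcal D(\alpha,\beta;x)=o(\log x)$.
\item[(c)] $\mathcal H^\chi(\mathcal E_F)=0$ for every gauge with $\int_0^1\chi(r)\,dr/r<\infty$. In particular, $\mathcal E_F$ has Hausdorff dimension zero.
\end{itemize}
\end{theorem}

For arbitrary ranks, a random choice of the subsample size and of the ranks removes all exceptions. In the next statement $L$ may tend to infinity as slowly as one wishes.

\begin{corollary}\label{random}
Let $F\in\Gamma$, let $L\ge1$ be an integer, and suppose that $\eps'=4^L/\ell+\ell/k+k/n\le1/10$. Draw $U$ uniformly from $\{0,\dots,L-1\}$ and put $n'=[4^{-U}n]$. Then draw $k'$ and $\ell'$ uniformly from the integers of $4^{-U}[k,2k]$ and $4^{-U}[\ell,2\ell]$. We have
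\[
\E\,\Delta_{n'}(k',\ell')^2\le C\{1/L+(\eps')^{1/16}\}.
\]
\end{corollary}

\subsection{Proofs}
Since $\Delta_n\le1$, Theorem \ref{BE} gives
\begin{equation}\label{square}
\Delta_n(k,\ell)^2\le C\bigl\{\omega_n(k)^2+\omega_n(\ell)^2+(1+\theta_n(k)+\theta_n(\ell))\eps^{1/16}\bigr\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{power}]
Let $\alpha$ range over a compact interval $K\subset(0,1)$; constants may now depend on $K$ and $\mathcal K$. Put $\sigma(\alpha)=\alpha/(2-2\alpha)$ and $k=[n^\alpha]$. Then $t_k=(1-\alpha)\log n+O(1/k)$. If the point $p_n=(t_k,k^{-1/2})$ lies in $Q_{j,m}$, then $4^m\le k<4^{m+1}$, and so
\begin{equation}\label{line}
|m\log2-\sigma(\alpha)j|\le C .
\end{equation}
Let $|I|\ge2^{-m}$. The integers $n$ with $p_n\in Q_{j,m}$ and $t_k\in I$ satisfy $1/n\le4^{-m}$, and their logarithms lie in an interval of length $C|I|$. Hence the measure with mass $1/n$ at each $p_n\in Q_{j,m}$ is $C$ times an admissible measure. Theorem \ref{cells} gives
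\[
\sum_{p_n\in Q_{j,m}}\frac{\omega_n(k)^2}n\le Cb_{j,m},\qquad\sum_{p_n\in Q_{j,m}}\frac{1+\theta_n(k)}n\le C .
\]
For $e^i\le n<e^{i+1}$ the points $p_n$ meet a bounded number of cells. Therefore
\begin{equation}\label{slopes}
\sum_{e^i\le n<e^{i+1}}\frac{1+\theta_n([n^\alpha])}n\le C,\qquad i\ge0 .
\end{equation}
On $\mathcal K$ we have $\eps\le Cn^{-c}$ for some $c>0$. By \eqref{square} and \eqref{slopes},
\begin{equation}\label{reduce}
\mathcal D(\alpha,\beta;x)\le C\{1+\Omega_\alpha(x)+\Omega_\beta(x)\}.
\end{equation}
This proves (b).

Let $\Xi_i(\alpha)$ be the sum of the $b_{j,m}$ over the pairs which satisfy \eqref{line} and $2^i\le j+1<2^{i+1}$. Then
\begin{equation}\label{blocks}
\Omega_\alpha(x)\le C\sum_{2^i\le1+\log x}\Xi_i(\alpha).
\end{equation}
Cut $K$ into equal intervals $J$ of length $2^{-i}|K|$. Since $\sigma'\ge1/2$, a given pair $(j,m)$ contributes to $\Xi_i$ on a bounded number of them. Consequently
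\begin{equation}\label{cover}
\sum_J\sup_{\alpha\in J}\Xi_i(\alpha)\le C\sum_{j<2^{i+1}}\sum_mb_{j,m}\le C2^i .
\end{equation}
In particular $\int_K\Xi_i\,d\alpha\le C$. With \eqref{reduce} and \eqref{blocks}, this proves the first part of (a). It also shows that $\sum_{i\ge1}i^{-1-\eta}\Xi_i<\infty$ almost everywhere, and Kronecker's lemma gives the second part.

If $\alpha\in\mathcal E_F\cap K$, then by \eqref{blocks} there is an integer $q\geq1$ such that $\Xi_i(\alpha)>2^i/q$ for infinitely many $i$. By \eqref{cover}, the set $\{\Xi_i>2^i/q\}$ is covered by at most $Cq$ intervals of length $2^{-i}$. The condition in (c) is equivalent to $\sum_i\chi(2^{-i})<\infty$. So the upper limit of these sets is $\mathcal H^\chi$-null. A countable union over $q$ and $K$ proves (c).
\end{proof}

\begin{proof}[Proof of Corollary \ref{random}]
Given $U=u$, the point $(\log(n'/k'),(k')^{-1/2})$ lies in cells with $j=\log(n/k)+O(1)$ and $m=\log_4k-u+O(1)$. Its first coordinate falls in an interval $I$ with probability at most $C(|I|+4^{-m})$. So on each of these cells its law is $C$ times an admissible measure. Averaging over $u$ and using Theorem \ref{cells}, we get $\E\,\omega_{n'}(k')^2\le C/L$ and $\E\,\theta_{n'}(k')\le C$. The same holds for $\ell'$. Now apply \eqref{square} to $(n',k',\ell')$, for which $\eps\le C\eps'$.
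\end{proof}

\section{Exceptional exponents and sample sizes}\label{s6}

\subsection{Statement of the result}
Let $\rho_n(\beta)$ be the Kolmogorov distance from the law of $M_1([n^\beta],1)$ to the family of \emph{all} normal laws, degenerate ones included. It does not depend on any choice of centering or norming. Clearly $\rho_n(\beta)\le\Delta_n([n^\alpha],[n^\beta])$ for every $\alpha>\beta$.

\begin{theorem}\label{sharp}
\begin{itemize}
\item[(a)] There is $F\in D(\phi_1)$ such that, for every $\beta\in(0,1)$ and some $c=c(\beta)>0$, the set $\{n:\rho_n(\beta)\ge c\}$ has positive upper natural density.
\item[(b)] Let $\chi$ be a gauge with $\chi(r)/r$ nonincreasing and $\int_0^1\chi(r)\,dr/r=\infty$. There are $F\in D(\phi_1)$ and $c>0$ with the following two properties. First, for large $x$,
\[
\int_{2/3}^{4/5}\sum_{3\le n\le x}\frac{\rho_n(\beta)^2}n\,d\beta\ge c\log\log x .
\]
Second, the exponents $\beta$ for which $\{n:\rho_n(\beta)\ge c\}$ has positive upper logarithmic density form a set of positive $\mathcal H^\chi$-measure.
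\end{itemize}
\end{theorem}

\subsection{Proofs}
We use Pareto laws rounded to finer and finer grids. Given positive integers $d_j\to\infty$, let
\begin{equation}\label{stairs}
V(t)=\lceil d_jt\rceil/d_j,\qquad j<t\le j+1,\quad j\ge0 .
\end{equation}
This function is positive, nondecreasing and left-continuous, and $V(t)-t\to0$. It thus defines $F\in D(\phi_1)$, with $\kappa=0$ and $a\equiv1$.

\begin{lemma}\label{resonance}
Let $F$ be given by \eqref{stairs}. For each $A>0$ there is $c>0$ with the following property. If $1/\ell+\ell/n\le c$, $t_\ell\in[j+\frac14,j+\frac34]$ and $|\log(\sqrt\ell/d_j)|\le A$, then $M_1(\ell,1)$ is at Kolmogorov distance at least $c$ from every normal law.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of triples $(n,\ell,j)$, satisfying the last two conditions, along which both $1/\ell+\ell/n$ and the distance tend to zero. For $|z|<\sqrt\ell/4$,
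\[
g_\ell(z)=w\lceil z/w-y\rceil,\qquad w=\sqrt\ell/d_j,\quad y=\lceil d_jt_\ell\rceil-d_jt_\ell .
\]
Along a subsequence, $w$ converges in $(0,\infty)$ and $y$ converges in $[0,1]$. Then $g_\ell$ converges almost everywhere to a staircase $g_*$ of the same form.

Apply Lemma \ref{conditional} to the pair $(\ell,1)$ with $\eps=1/\ell+\ell/n$. This is allowed because $|g_\ell(z)|\le R+e^A\le B^2$ for $|z|\le R$. By the proof of Lemma \ref{thresholds}, $Z_n'$ converges to $Z$ in total variation and $\PP(|\tau_1-t_1|>R)\to0$. Hence the normalized statistic converges in law to $W+Z-g_*(Z)$, where $W$ and $Z$ are independent and standard normal.

By assumption this limit is normal. Dividing its characteristic function by that of $W$ shows that $Z-g_*(Z)$ is normal too. This is impossible, since it is bounded and not constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Take $d_0=1$ and $d_j=\lceil e^{j\sigma_j}\rceil$, with $\sigma_j\ge j^{-1/2}$. Call $j$ \emph{resonant} for $\beta$ if $|\sigma_j-\sigma(\beta)|\le2/j$. Suppose that $j$ is large and resonant, that $\ell=[n^\beta]$, and that
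\begin{equation}\label{window}
j+\tfrac13\le(1-\beta)\log n\le j+\tfrac23 .
\end{equation}
Then $t_\ell\in[j+\frac14,j+\frac34]$, and both $\log\sqrt\ell$ and $\log d_j$ equal $\sigma(\beta)j+O(1)$. Lemma \ref{resonance} gives $\rho_n(\beta)\ge c$, uniformly for $\beta$ in compact subsets of $(0,1)$. The integers in \eqref{window} fill an interval whose endpoints have ratio at least $e^{1/3}$. In particular, their reciprocals add up to at least $1/4$.

(a) As $\sum1/j=\infty$, we can choose the $\sigma_j$ so that the intervals $[\sigma_j-1/j,\sigma_j+1/j]$ cover $[1/q,q]$ successively for $q=2,3,\dots$. Every $\beta$ then has infinitely many resonant indices, which proves (a).

(b) The map $\sigma$ is bi-Lipschitz from $[2/3,4/5]$ onto $[1,2]$. Take numbers $s_i\in[1,2]$ and put $\sigma_j=s_i$ for $2^i\le j<2^{i+1}$. Let
\[
J_i=\{\beta\in[2/3,4/5]:|\sigma(\beta)-s_i|\le2^{-i}\}.
\]
For $\beta\in J_i$, all these $j$ are resonant. For large $i$ they supply integers $n\le\exp(10\cdot2^i)$ with $\rho_n(\beta)\ge c$ and $\sum1/n\ge2^{i-2}$. For a given $\beta$, different values of $i$ supply disjoint sets of integers. Since $|J_i|$ is of order $2^{-i}$, summing over $i$ gives the integral bound. Also, $\{n:\rho_n(\beta)\ge c\}$ has positive upper logarithmic density for each $\beta\in\limsup J_i$.

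It remains to choose the $s_i$. We use the mass transference principle of Beresnevich and Velani \cite[Theorem 2]{bv}. It states that if $r_i\to0$, if $\chi(r)/r$ is monotone, and if $\limsup[s_i-\chi(r_i),s_i+\chi(r_i)]$ has full Lebesgue measure in $\R$, then
\[
\mathcal H^\chi\bigl(I\cap\limsup[s_i-r_i,s_i+r_i]\bigr)=\mathcal H^\chi(I)
\]
for every bounded interval $I$. Take $r_i=2^{-i}$. Since $\sum\chi(r_i)=\infty$, we can choose real $s_i$ for which the first upper limit is all of $\R$. Take $I=(1,2)$; then $\mathcal H^\chi(I)>0$ because $\chi(r)\ge\chi(1)r$. Replacing each $s_i\notin[1,2]$ by $1$ removes no point of $I$ from the second upper limit. As $\chi(2r)\le2\chi(r)$, the map $\sigma^{-1}$ preserves positivity of $\mathcal H^\chi$. Hence $\mathcal H^\chi(\limsup J_i)>0$.
\end{proof}

\section{Multivariate normality of the characterizing vectors}\label{s7}

Let $\mathbf c_n$ be obtained from $\mathbb T_n$ by replacing $M_p$, $M_p'$, $Y_{n-k,n}$, $Y_{n-\ell,n}$ with $m_p(t_k,t_\ell)$, $m_p(t_\ell,t_1)$, $V(t_k)$, $V(t_\ell)$. Put
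\[
r_n=V(t_\ell)-V(t_k),\qquad e_n=\frac{a(t_k)}{r_n\sqrt k},\qquad e_n'=\frac{a(t_\ell)}{r_n\sqrt\ell}.
\]
Let $\mathbb T_n^*$ have coordinates $\nu_i(\mathbb T_{n,i}/\mathbf c_{n,i}-1)$, where
\begin{gather*}
\nu_1=\nu_2=\nu_3=\sqrt k,\qquad\nu_5=\nu_6=\nu_7=\nu_9=\sqrt\ell,\\
\nu_4=(e_n+e_n'+k^{-1/2})^{-1},\qquad\nu_8=(e_n+e_n')^{-1}.
\end{gather*}

Let $(w_1,w_2,Z)$ and $(w_1',w_2',Z')$ be independent centered Gaussian vectors, each with covariance matrix
\[
\begin{pmatrix}
\dfrac1{1+2\kappa}&\dfrac2{1+3\kappa}&0\\[3mm]
\dfrac2{1+3\kappa}&\dfrac{5+11\kappa}{(1+3\kappa)(1+4\kappa)}&0\\[3mm]
0&0&1
\end{pmatrix}.
\]
With $\theta=\theta_n(k)$ and $\theta'=\theta_n(\ell)$, put
\begin{gather*}
\zeta_p=w_p+\{1-(1+p\kappa)\theta\}Z,\qquad\zeta_p'=w_p'+\{1-(1+p\kappa)\theta'\}Z',\\
\zeta_0=e_n'\theta'Z'-e_n\theta Z,
\end{gather*}
where $p=1,2$. Define the Gaussian vector
\[
\mathbb G_n=\bigl(\zeta_1-\tfrac12\zeta_2,\ \zeta_2,\ \zeta_1,\ \nu_4(\zeta_0-k^{-1/2}\zeta_1),\ \zeta_1',\ -\zeta_1',\ -\zeta_2',\ \nu_8\zeta_0,\ -\kappa\theta'Z'\bigr),
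\]
again omitting the last coordinate if $\kappa=0$.

To studentize the moments, put $M_0=1$ and, for $1\le p,q\le P$,
\begin{gather*}
\hat s=\tfrac12\sqrt k\,\bigl(Y_{n-k+[\sqrt k],n}-Y_{n-k-[\sqrt k],n}\bigr),\\
\widehat\Sigma_{pq}=\binom{p+q}pM_{p+q}-M_pM_q+(M_p-\hat sM_{p-1})(M_q-\hat sM_{q-1}).
\end{gather*}
Let $\widehat L$ be the lower triangular Cholesky factor of $\widehat\Sigma$, and set
\[
\mathbf U_n(k,\ell)=\sqrt k\,\widehat L^{-1}\bigl(M_p(k,\ell)-m_p(t_k,t_\ell)\bigr)_{1\le p\le P}.
\]
The vector $\mathbf U_n(\ell,1)$ is defined in the same way from the pair $(\ell,1)$. Undefined expressions are set to zero. Let $d_{BL}$ be the bounded Lipschitz distance between laws, and put
\[
\varDelta_n^*=d_{BL}(\mathbb T_n^*,\mathbb G_n)+d_{BL}\bigl((\mathbf U_n(k,\ell),\mathbf U_n(\ell,1)),\,N(0,I_{2P})\bigr).
\]

\begin{theorem}\label{main}
Let $F\in\Gamma$, with no further condition.
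\begin{itemize}
\item[(a)] We have $\varDelta_n^*\to0$ along every sequence of triples $(n,k,\ell)$ for which
\[
\frac1\ell+\frac\ell k+\frac kn\to0,\qquad\omega_n(k)+\omega_n(\ell)\to0,\qquad\theta_n(k)+\theta_n(\ell)=O(1).
\]
\item[(b)] Let $k=[n^\alpha]$ and $\ell=[n^\beta]$, where $0<\beta<\alpha<1$ lie outside the zero-dimensional set $\mathcal E_F$. Then $\varDelta_n^*\to0$ along a set of integers of logarithmic density one.
\end{itemize}
\end{theorem}

\begin{remark}
By Remark \ref{regular}, the situation of Theorem B is the case $\theta,\theta'\to1$ of (a). Even there, (a) needs only $\ell=o(k)$ and covers $\gamma=2$. The distinction between $\gamma>2$ and $\gamma<2$ in \cite{lo} reflects the relation $e_n'/e_n=(k/\ell)^{1/2-\kappa+o(1)}$. Some entries of the matrices printed in \cite{lo} differ from ours. For instance, for $\theta=1$ we find $\operatorname{Var}\zeta_1=(\gamma^3+\gamma+2)/(\gamma^2(\gamma+2))$. As in \cite{lo}, the centering depends on the thresholds; replacing it by its limit is a separate question of bias.
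\end{remark}

\begin{example}
The slopes cannot be replaced by $1$ in (b). Take $d_j=j+1$ in \eqref{stairs}, and any $0<\beta<\alpha<1$. For $N\le n\le2N$, the numbers $t_k$ and $t_\ell$ range over intervals containing $O(\log N)$ jumps of $V$. So outside a set of $n$ of natural density zero, they are farther than $k^{-1/4}$ and $\ell^{-1/4}$ respectively from all jumps. Along these $n$ we have $\theta=\theta'=0$, and both roughnesses tend to zero. The limiting variance of Hill's statistic is then $2$, whereas it is $1$ in the regular case.
\end{example}

\begin{proof}[Proof of Theorem \ref{main}]
(a) By passing to subsequences, we may assume that the bounded quantities $\theta$, $\theta'$, $\nu_4e_n$, $\nu_4e_n'$ and $\nu_8e_n$ converge. Write $S_p'$ and $u_p'$ for the quantities attached to the pair $(\ell,1)$. By Theorem \ref{BE} and \eqref{mu}, the pair $(\mathbf S_n(k,\ell),\mathbf S_n(\ell,1))$ has the same limit law as its Gaussian counterpart. The limiting covariances of $W_1/u_1$ and $W_2/u_2$ are $\binom{p+q}p\mu_{p+q}/(\mu_p\mu_q)-1$, which are those of $w_1,w_2$. Also $\mu_{p-1}/\mu_p=1+p\kappa$. Hence the vectors
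\[
(S_0,S_1/u_1,S_2/u_2,S_0',S_1'/u_1',S_2'/u_2')\quad\text{and}\quad(\theta Z,\zeta_1,\zeta_2,\theta'Z',\zeta_1',\zeta_2')
\]
have the same limit law. We have the exact relations
\[
\frac{M_p}{m_p(t_k,t_\ell)}=1+\frac{S_p}{u_p\sqrt k},\quad
\frac{M_p'}{m_p(t_\ell,t_1)}=1+\frac{S_p'}{u_p'\sqrt\ell},\quad
\frac{\tilde r_n}{r_n}=1+e_n'S_0'-e_nS_0 .
\]
Since $t_\ell-t_k\to\infty$, Theorem A gives $\liminf r_n/a(t_k)\ge h(1)$ and $\liminf r_n/a(t_\ell)\ge-h(-x)\ge x$ for every $x>0$. Thus $\sqrt\ell\,(e_n+e_n')\to0$. A first order expansion now yields the first eight coordinates of $\mathbb G_n$, the factor $\tilde r_n/r_n$ being negligible in the sixth and seventh. If $\kappa>0$, Theorem A also gives
\[
\frac{\mathbb T_{n,9}}{\mathbf c_{n,9}}=\frac{1-(\kappa+o(1))S_0'/\sqrt\ell}{1-(\kappa+o(1))S_0/\sqrt k}.
\]
So the ninth coordinate of $\mathbb T_n^*$ is $-\kappa S_0'+o_\PP(1)$. This proves that $d_{BL}(\mathbb T_n^*,\mathbb G_n)\to0$.

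We turn to the studentized vectors. By R\'enyi's representation of exponential spacings, $\sqrt k(\tau_{k\mp[\sqrt k]}-\tau_k)\to\pm1$ in probability. The sequence $Z_n$ is tight, and $g_k(z)-\theta z\to0$ locally uniformly. Therefore
\[
\hat s/a(t_k)=\tfrac12\{g_k(Z_n+1+o_\PP(1))-g_k(Z_n-1+o_\PP(1))\}=\theta+o_\PP(1).
\]
Theorem \ref{BE}, applied with $2P$ in place of $P$, shows that $M_p/a(t_k)^p\to\mu_p$ in probability for $p\le2P$. So the matrix $(\widehat\Sigma_{pq}/a(t_k)^{p+q})$ converges in probability to the limiting covariance of $(S_1,\dots,S_P)$, which is positive definite. Its Cholesky factor is $\operatorname{diag}(a(t_k)^{-p})\widehat L$ and depends continuously on the matrix. The same argument applies to $(\ell,1)$, and Slutsky's lemma completes the proof of (a).

(b) Fix $\eta>0$ and $A>0$. There are $\eta'>0$ and $n_0$ such that $\varDelta_n^*\le\eta$ whenever
\[
n\ge n_0,\qquad\theta+\theta'\le A,\qquad\omega_n(k)+\omega_n(\ell)\le\eta' ;
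\]
otherwise some sequence would contradict (a). Since $\alpha,\beta\notin\mathcal E_F$, the third condition fails on a set of logarithmic density zero. By \eqref{slopes} and Markov's inequality, the second fails on a set of upper logarithmic density at most $C/A$. Letting $A\to\infty$, we see that $B_q=\{n:\varDelta_n^*>1/q\}$ has logarithmic density zero for each $q\ge1$.

Choose integers $N_1<N_2<\cdots$ such that $\sum_{n\le x,\,n\in B_q}1/n\le q^{-1}\log x$ for $x\ge N_q$. The sets $B_q$ increase with $q$, so $\bigcup_q\bigl(B_q\cap[N_q,N_{q+1})\bigr)$ has logarithmic density zero. Outside this set, $\varDelta_n^*\to0$.
\end{proof}

\end{document}
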